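# Convex Stochastic Descent on Quantum Data: Sample–Memory Tradeoffs Tight up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Quantum Hamiltonian Descent (SQHD) keeps the parameters of a model in a quantum register and lets one random sample act on it at each step. We determine what such a register is worth when the samples are copies of an unknown state $\rho$. The objective $f(x)=\operatorname{tr}\rho L(x)$ is convex, the Hermitian loss $L$ is known, and $x$ ranges over a ball of radius $R$ in $\mathbb R^d$. Suppose that $L$ is $G$-Lipschitz in operator norm and that the optimizer carries $s$ qubits between samples. For expected error $\epsilon$ below a small constant times $GR$, the worst-case sample complexity is
$$\tilde\Theta\!\left(\frac{G^2R^2}{\epsilon^2}\Big(d+\frac{d^2}{s+1}\Big)\right).$$
A restarted variant of SQHD attains this bound. The lower bound holds for every adaptive algorithm, even with unlimited classical memory and coherence time. We also treat losses with $\sum_i(\partial_iL)^2\preceq\sigma^2$, when $N$ samples are measured at most $b$ at a time. The optimal dimension-free error is then $\tilde\Theta(\sigma R\,(bN)^{-1/4})$, with no claim of computational efficiency.

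## I. Introduction

Stochastic gradient descent (SGD) minimizes a convex loss with $G$-Lipschitz components over a ball of radius $R$ from $O(G^2R^2/\epsilon^2)$ classical samples, in any dimension [1]. Peng, Chen, Sun and Zhou [2] proposed a quantum counterpart, SQHD, based on Quantum Hamiltonian Descent [3]. Each sample gives a phase kick to a wave function over the parameters and is then discarded. They left open which problems make this architecture provably advantageous.

With classical samples, SGD already has the optimal worst-case sample complexity. Quantum samples are different. The components of the gradient are then noncommuting observables, and measuring one disturbs the others. This is the obstacle to quantum backpropagation [4]. Measuring one random component per sample [5] multiplies the variance by the number of parameters. An optimizer like SQHD can instead accumulate the signal coherently. This leads to our question: *how many samples does a quantum register save, and how large must it be?*

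We answer it up to logarithmic factors for convex objectives with operator-Lipschitz losses. **Theorem 1** shows that a variant of SQHD with $s$ qubits saves a factor of about $\min(s+1,d)$ over every optimizer that measures each sample separately. **Theorem 2**, our main result, shows that no other use of $s$ qubits does better in the worst case. **Theorem 3** gives the dimension-free rate when the restriction is on the number of samples measured together.

**Earlier work.** Phase kickback for gradients goes back to Jordan [6], and Verdon, Pye and Broughton [7] proposed it for training on quantum data. Our estimator is closest to Sinha's pointer method for shadow tomography [8]. The speedups of Sidford and Zhang [9] use a sampling unitary and its inverse, which are unavailable here.

Lower bounds for learning with bounded quantum memory are known for Pauli observables [10, 11]. Tradeoffs in the number of jointly measured copies are known for tomography [12] and high-precision shadow tomography [13]. The trace of the Fisher information has been bounded for single-copy measurements [14] and for classical protocols with short messages [15]. We know of no earlier bound that is nearly linear in the number of qubits of a persistent, adaptively controlled memory.

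Theorem 3 builds on the mean-square guarantee of the pretty good measurement [16, 17], and on its use with posterior updates and minimax in [18]; see also [19]. The step from biased estimates to SGD is the standard multilevel method [20].

## II. Result

Our contributions are as follows.

- **A descent algorithm for quantum data.** It uses $O(\log N)$ qubits for each parameter that it updates coherently.
- **A nearly matching memory lower bound.** It applies to all streaming algorithms, including those that keep their register coherent for the entire run.
- **A dimension-free rate.** When the total second moment of the gradient is bounded, $N$ quantum samples measured $b$ at a time are worth about $\sqrt{bN}$ classical samples.

Appendix A defines the model. Appendices B–D contain the formal statements and proofs.

### A. Stochastic Quantum Hamiltonian Descent on quantum data

We make three changes to SQHD. We restart it from a narrow wave packet after every $m$ samples. We replace the kinetic step by a momentum measurement and a classical update. We also replace the phase kick by an isometry that keeps the mean momentum transfer unbiased.

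**Algorithm 1 (Restarted SQHD).** The inputs are a sample budget $N$ and a block size $m\le\min(d,N)$. Set $T=\lfloor N/m\rfloor$, $r=1/(2G\sqrt m)$, $\eta=mR/(7dG\sqrt T)$ and $x_1=0$.

1. For $t=1,\dots,T$:
   - (a) Draw a uniformly random set $S$ of $m$ coordinates. Prepare a position register $y\in[-r,r]^S$ in the state $\psi(y)=\prod_{i\in S}r^{-1/2}\cos(\pi y_i/2r)$.
   - (b) Let $Y(y)=\sum_{i\in S}y_i\,\partial_iL(x_t)$. To each of $m$ fresh samples in turn, apply the isometry
     $$K(y)=\frac{(\mathbb 1+iY(y))\otimes|0\rangle+\sqrt{\mathbb 1-Y(y)^2}\otimes|1\rangle}{\sqrt2},$$
     controlled on $y$. Then discard the sample and the added qubit.
   - (c) Measure the momentum $P=-i\nabla_y$. Set $\hat g=2dP/m^2$ on $S$, and $\hat g=0$ elsewhere.
   - (d) Let $x_{t+1}$ be the projection of $x_t-\eta\hat g$ onto the ball.
2. Output the average of $x_1,\dots,x_T$.

**Theorem 1 (informal).** *If $f$ is convex and $L$ is $G$-Lipschitz in operator norm, Algorithm 1 has expected error $O(GRd/\sqrt{mN})$. It needs $O(m\log 2N)$ qubits between samples.*

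### B. Optimality among all streaming algorithms

**Theorem 2 (informal).** *For every $d$ there is a linear $G$-Lipschitz loss on which every algorithm with $s$ qubits of memory has worst-case expected error*
$$\Omega\!\left(GR\min\Big\{1,\ \sqrt{\frac dN}+\frac{d}{(1+\sqrt s\log 2N)\sqrt N}\Big\}\right).$$

Together, the two theorems give the sample complexity stated in the abstract. Up to logarithms, one qubit per parameter is necessary and sufficient to match unrestricted quantum processing. This is the size of register that SQHD uses.

Theorem 2 also constrains shadow tomography. There are $d$ observables of norm at most one whose estimation to root-mean-square error $\epsilon\le c/\sqrt d$ takes $\tilde\Omega(d/((s+1)\epsilon^2))$ copies with $s$ qubits of memory. With unrestricted memory, the dependence on $d$ is at most polylogarithmic [18].

### C. The dimension-free rate

**Theorem 3 (informal).** *Suppose that $f$ is convex, that $\sum_i(\partial_iL)^2\preceq\sigma^2$, and that at most $b\le N$ samples are measured together. In every dimension one can achieve expected error*
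$$O\!\left(\sigma R\,(bN)^{-1/4}+\sigma R\log(2b)/\sqrt N\right).$$
*The first term is necessary when $d\ge\sqrt{bN}$.*

Single-copy measurements therefore need $\Theta((\sigma R/\epsilon)^4)$ samples in high dimension. Collective measurements recover the classical count $(\sigma R/\epsilon)^2$ up to logarithms.

## III. Method

### A. Descent with approximate gradients

Both upper bounds use the usual analysis of projected SGD [1].

**Lemma 1.** *Let $f$ be convex. Suppose that, given the past, $\hat g_t$ has second moment at most $B^2$ and mean within $\beta$ of $\nabla f(x_t)$. Run projected SGD from $x_1=0$ with step $\eta=R/(B\sqrt T)$. The average iterate has expected error at most $RB/\sqrt T+2R\beta$.*

*Proof.* For a minimizer $x^*$ in the ball,
$$|x_{t+1}-x^*|^2\le|x_t-x^*|^2-2\eta\,\hat g_t\cdot(x_t-x^*)+\eta^2|\hat g_t|^2 .$$
Take expectations, sum over $t$, and use convexity. ∎

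### B. Gaussian noise and quantum side information

For the lower bound we purify the samples. The score of the measurement record is then the conditional mean of a sum of operators on the purifying systems. We split this sum into two parts. One is the mean of a measurement whose outcome is exactly Gaussian and independent of the record. The other is a remainder, and only the remainder carries information.

For a single sample, free probability gives a remainder of constant size, independent of $d$. We then merge time intervals along a binary tree. Only $s$ qubits cross each boundary, so each level adds $O(\sqrt s)$ to the normalized remainder.

Two inequalities control a merge. The first is Talagrand's transport inequality [21]. A random vector $X'$ with law $\mu$ can be coupled to $X\sim\mathcal N(0,v\mathbb 1)$ so that
$$\mathbb E|X-X'|^2\le 2v\,\mathrm{KL}\big(\mu\,\|\,\mathcal N(0,v\mathbb 1)\big).\tag{1}$$
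The second is the following lemma. Entropies are in nats.

**Lemma 2.** *Let $X\sim\mathcal N(0,v\mathbb 1)$. Let $\omega_X$ be finite-dimensional states with mean $\omega$ and Holevo information $h=\mathbb E\,D(\omega_X\|\omega)$. For Hermitian $Y_i$,*
$$\Big|\mathbb E\sum_iX_i\operatorname{tr}\omega_XY_i\Big|^2\le 2vh\sum_i\operatorname{tr}\omega Y_i^2 .$$

*Proof.* Compress the $Y_i$ to the support of $\omega$. This preserves the left side and does not increase the right side. For real $a$, put $H_X=a\sum_iX_iY_i-\tfrac12a^2v\sum_iY_i^2$.

Lieb's concavity theorem gives $\mathbb E\operatorname{tr}e^{H+Z}\le\operatorname{tr}e^{H+\ln\mathbb Ee^Z}$ for fixed Hermitian $H$ and random Hermitian $Z$ [22]. Applying this to one coordinate of $X$ at a time yields $\mathbb E\operatorname{tr}e^{\ln\omega+H_X}\le1$.

The Gibbs variational principle gives $\operatorname{tr}\omega_XH_X\le D(\omega_X\|\omega)+\ln\operatorname{tr}e^{\ln\omega+H_X}$. By Jensen's inequality, $\mathbb E\operatorname{tr}\omega_XH_X\le h$. Optimizing over $a$ proves the claim. ∎

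## IV. Discussion

For convex learning from quantum data, a quantum parameter register gives an unconditional advantage over separate measurements. Theorems 1 and 2 determine its worst-case size up to logarithms.

*Scope.* We analyze a modification of SQHD that accesses the gradient observables. We do not settle the comparison between SQHD and its full-batch version on classical nonconvex finite sums. The lower bound is a worst-case statement, and its hard samples are larger than the memory whenever memory is the bottleneck.

*Remaining gaps.* The error bounds in Theorems 1 and 2 differ by at most $O(\log^{3/2}2N)$. They match up to constants when $s=0$ and when $s\ge d\log 2N$. Theorem 3 is tight up to constants for $b\le N/\log^4 2N$. We do not know whether its logarithm is needed at $b=N$.

*Future directions.* The measurements in Theorem 3 come from a minimax argument, and we do not know how to implement them efficiently. It is also open how the memory tradeoff changes when the register can hold many whole samples.

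## Appendix A: Problem Setting and Assumptions

Let $L$ be a known continuously differentiable map from $\mathbb R^d$ to the Hermitian operators on a finite-dimensional space. An algorithm receives $N$ copies of an unknown state $\rho$, with the promise that $f_\rho(x)=\operatorname{tr}\rho L(x)$ is convex. It outputs $\hat x$ with $|\hat x|\le R$. Its *error* is
$$\mathbb E f_\rho(\hat x)-\min_{|x|\le R}f_\rho(x).$$
Diagonal losses $L(x)=\sum_jf_j(x)|j\rangle\langle j|$ recover classical stochastic optimization.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The logarithm $\log$ has base two, and $c,C>0$ are universal constants. We use one of two assumptions.

- **(G)** $\|u\cdot\nabla L(x)\|\le G|u|$ for all $x,u$.
- **(S)** $\sum_i(\partial_iL(x))^2\preceq\sigma^2\mathbb 1$ for all $x$.

Assumption (S) implies (G) with $G=\sigma$. Assumption (G) implies (S) with $\sigma=G\sqrt d$.

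**Definition 1.** An *$s$-qubit streaming algorithm* has a quantum memory of dimension $2^s$ and an unlimited classical record. At each step it applies an instrument to the memory and one fresh copy. The instrument may depend on the record, and it returns a classical outcome and a new memory. Workspace within a step is unlimited.

**Definition 2.** A *$b$-batch algorithm* repeatedly takes at most $b$ fresh copies and measures them jointly. The batch size and the measurement may depend on earlier outcomes.

In both models, each measurement has finitely many outcomes, and arbitrary classical randomness is allowed.

## Appendix B: Formal Statement and Proof of the Convergence Result

**Theorem 1.** *Assume (G). For all $d,N\ge1$ and $s\ge0$, there is an $s$-qubit streaming algorithm whose error is at most*
$$CGR\left(\sqrt{\frac dN}+\frac{d}{\sqrt{N(1+s/\log 2N)}}\right)$$
*whenever $f_\rho$ is convex. Given controlled block encodings of $\partial_iL(x)/G$ and their inverses, it uses $\mathrm{poly}(d,N)$ calls to them and polynomially many other gates.*

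**Lemma 3.** *Each round of Algorithm 1 satisfies $\mathbb E\hat g=\nabla f_\rho(x_t)$ and $\mathbb E|\hat g|^2\le48d^2G^2/m^2$.*

*Proof.* Fix $S$. For $i\in S$ write $A_i=\partial_iL(x_t)$ and $\mu_i=\operatorname{tr}\rho A_i$. On the support of $\psi$ we have $\|Y\|\le Gr\sqrt m=1/2$. Put $Q=\sqrt{\mathbb 1-Y^2}$. Then $K^\dagger K=(\mathbb 1+Y^2+Q^2)/2=\mathbb 1$.

For a unit vector $u$, differentiating the power series of $Q$ gives
$$\|\partial_uQ\|\le \frac{G\|Y\|}{\sqrt{1-\|Y\|^2}}\le \frac G{\sqrt3}.$$
Hence $\|\partial_uK\|\le G$.

Let $|\rho\rangle$ purify $\rho$, and let $v(y)=K(y)|\rho\rangle$. Before the measurement, the joint state is $\psi(y)v(y)^{\otimes m}$. Write $-i\partial_iv=a_iv+v_i^\perp$ with $v_i^\perp\perp v$. Since $v$ is a unit vector, $a_i$ is real, and
$$a_i(y)=\operatorname{Im}\operatorname{tr}\rho K^\dagger\partial_iK=\tfrac12\mu_i+\tfrac12\operatorname{Im}\operatorname{tr}\rho\,(YA_i+Q\,\partial_iQ).$$
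The last term is odd in $y$, because $Y$ is odd and $Q$ is even. Since $\psi$ is real and even,
$$\mathbb EP=m\int\psi^2a=m\mu/2 .$$

The vector $v^{\otimes m}$ and the $m$ vectors with one factor replaced by $v_i^\perp$ are mutually orthogonal. Also $|a|\le G$ and $|v_i^\perp|\le G$. Therefore
$$\mathbb E|P|^2=\int|\nabla\psi|^2+\int\psi^2\Big(m^2|a|^2+m\sum_{i\in S}|v_i^\perp|^2\Big)\le(\pi^2+2)m^2G^2 .$$
Each coordinate lies in $S$ with probability $m/d$. Multiplying by $2d/m^2$ gives both claims. ∎

*Proof of Theorem 1.* The error never exceeds $2GR$, so we may assume $N\ge d$. Let $p=\lceil2\log 2N\rceil$ and $m=\min\{d,\max(1,\lfloor s/p\rfloor)\}$. Since $T\ge N/2m$, Lemmas 1 and 3 bound the error of Algorithm 1 by $10GRd/\sqrt{mN}$. This has the required form.

*Finite memory.* Divide each coordinate of $y$ into $2^p$ equal cells. Replace each factor of $\psi$ by its normalized cell average, and evaluate $K$ at cell centers. Each of the $m$ factors and each of the $m$ kicks changes by $O(2^{-p})$. Over all rounds, the law of the output changes by $O(N2^{-p})$ in total variation. This adds $O(GR/N)$ to the error.

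The register now has $mp$ qubits. If $m>1$ then $mp\le s$. If $m=1$, no memory is carried between samples.

*Implementation.* The Fourier transform of a piecewise constant function is a periodic function times a fixed sinc envelope. Its momentum can therefore be measured by applying a uniformly random frequency offset and a quantum Fourier transform, and then sampling the period classically.

A linear combination of the given block encodings encodes $Y/\sqrt m$. Since $\|Y\|\le1/2$, singular value transformation and oblivious amplitude amplification [23] implement $K$ to error $\delta$ with $\mathrm{poly}(m,\log(1/\delta))$ calls. Taking $\delta=N^{-2}$ again adds $O(GR/N)$ to the error. ∎

## Appendix C: Formal Statement and Proof of the Memory Lower Bound

**Theorem 2.** *For every $d$ there is a linear loss satisfying (G) with the following property. For all $N\ge1$ and $s\ge0$, every $s$-qubit streaming algorithm has, on some state, error at least*
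$$cGR\min\left\{1,\ \sqrt{\frac dN}+\frac{d}{(1+\sqrt s\log2N)\sqrt N}\right\}.$$

### 1. The hard instance

We use a theorem of Haagerup and Thorbjørnsen [24]. Let $X_1,\dots,X_k$ be independent $D\times D$ GUE matrices, normalized so that $\operatorname{tr}X_i^2/D\to1$. Let $\ell_i$ be the creation operators on full Fock space, so that $\ell_i^\dagger\ell_j=\delta_{ij}\mathbb 1$. Fix Hermitian matrices $Y_0,\dots,Y_k$ and $\delta>0$. Almost surely, for all large $D$, the spectrum of $Y_0\otimes\mathbb 1+\sum_iY_i\otimes X_i$ lies within $\delta$ of the spectrum of $Y_0\otimes\mathbb 1+\sum_iY_i\otimes(\ell_i+\ell_i^\dagger)$.

The next lemma is a dual, finite-dimensional form of the row and column estimates of Haagerup and Pisier [25].

**Lemma 4.** *For all $k,q\ge1$ there are $D\ge q$ and traceless Hermitian $A_1,\dots,A_k$ on $\mathbb C^D$, with $\operatorname{tr}A_iA_j=D\delta_{ij}$, that have the following property. For every $q'\le q$ and every linear map $J:\mathbb C^{q'}\to\mathbb C^D$, there are matrices $V_i$ with*
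$$J^\dagger A_iJ=V_i+V_i^\dagger,\qquad\sum_iV_iV_i^\dagger\preceq4\|J\|^4\,\mathbb 1 .$$
*In particular, $\|u\cdot A\|\le4|u|$.*

*Proof.* Every $J$ factors as $J_0B$, where $J_0$ is an isometry on $\mathbb C^q$ and $\|B\|=\|J\|$. Replacing $V_i$ by $B^\dagger V_iB$ reduces the claim to isometries on $\mathbb C^q$.

The set $\{(V_i+V_i^\dagger)_i:\sum_iV_iV_i^\dagger\preceq4\}$ is compact and convex. By duality of the operator and trace norms, its support function at a Hermitian tuple $W$ is $4\operatorname{tr}(\sum_iW_i^2)^{1/2}$. It therefore suffices to arrange that, for every isometry $J$,
$$\sum_i\operatorname{tr}(W_iJ^\dagger A_iJ)\le4\quad\text{whenever}\quad\operatorname{tr}\Big(\sum_iW_i^2\Big)^{1/2}=1.\tag{2}$$

Fix such a $W$ and $\delta>0$. Put $M=(\sum_iW_i^2)^{1/2}+\delta\mathbb 1$ and $Y_i=(M^{-1/2}W_iM^{-1/2})^{\mathsf T}$. The operator $F=\sum_iY_i\otimes\ell_i$ satisfies $F^\dagger F=\sum_iY_i^2\otimes\mathbb 1$ and $F+F^\dagger-F^\dagger F\preceq\mathbb 1$. Hence, almost surely for large $D$,
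$$\sum_iY_i\otimes X_i\preceq(1+\delta)\mathbb 1+\sum_iY_i^2\otimes\mathbb 1 .$$
Evaluate both sides on the vector $\sum_a|a\rangle\otimes JM^{1/2}|a\rangle$. For all isometries $J$ at once, this gives
$$\sum_i\operatorname{tr}(W_iJ^\dagger X_iJ)\le(1+\delta)\operatorname{tr}M+\operatorname{tr}\Big(M^{-1}\sum_iW_i^2\Big)\le(1+\delta)(1+q\delta)+1 .$$

The tuples $W$ form a compact set that does not depend on $D$, and eventually $\|X_i\|\le3$. Taking $\delta$ small and using a finite net, the left side is eventually at most 3 for all $W$ and $J$.

Finally, $\operatorname{tr}X_i/D\to0$ and $\operatorname{tr}X_iX_j/D\to\delta_{ij}$. Removing the traces and orthonormalizing thus changes each $X_i$ by $o(1)$ in norm. The resulting $A_i$ satisfy (2). The last claim of the lemma is the case $q'=1$. ∎

For $k\le d$, define
$$L(x)=-\frac G4\sum_{i\le k}x_iA_i,\qquad\rho_\theta=\frac{\mathbb 1+\theta\cdot A}{D},\qquad|\theta|\le\frac18 .\tag{3}$$
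Then (G) holds, $\rho_\theta\succeq\mathbb 1/2D$, and $f_{\rho_\theta}(x)=-\frac G4\,\theta\cdot x$.

We lower bound the average error under a prior on $\theta$, so we may fix the classical randomness of the algorithm. Let $p_\theta(\tau)$ be the law of its record, and let $\zeta=\nabla_\theta\ln p_\theta(\tau)$ be the score. The next lemma is a fingerprinting argument in the style of [26].

**Lemma 5.** *Suppose that $\mathbb E_\theta|\zeta|^2\le\mathcal F$ for all $|\theta|\le1/8$. Under a prior that depends only on $k$ and $\mathcal F$, the average error is at least $\frac{GR}{128}\min\{1,k/\sqrt{\mathcal F}\}$.*

*Proof.* Draw $\theta$ uniformly from $[-a,a]^k$, where $a=\min\{1/(8\sqrt k),\sqrt k/(2\sqrt{\mathcal F})\}$. Integration by parts gives
$$\mathbb E[\theta\cdot\hat x]=\sum_i\mathbb E\Big[\frac{a^2-\theta_i^2}2\,\hat x_i\zeta_i\Big]\le\frac{a^2}2R\sqrt{\mathcal F}\le\frac{Ra\sqrt k}4 .$$
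The optimal $x$ achieves $R\,\mathbb E|\theta|\ge Ra\sqrt k/2$. The average error is thus at least $GRa\sqrt k/16$. ∎

### 2. The score as a conditional mean

Fix $\theta$. Purify the $t$-th copy by a reference system $E_t$, in the state $\sum_a\rho_\theta^{1/2}|a\rangle\otimes|a\rangle$. Put $H=(\mathbb 1+\theta\cdot A)^{-1/2}$, so that $\|H\|^2\le2$. On a reference system define
$$\lambda_i=(HA_iH)^{\mathsf T}.$$
These operators have mean zero, and $\|u\cdot\lambda\|\le8|u|$. Applying $\lambda_i$ and tracing out the reference leaves the operator $\partial_i\rho_\theta$ on the copy. Consequently,
$$\zeta_i(\tau)=\Big\langle\sum_{t=1}^N\lambda_i^{(t)}\Big\rangle_\tau ,\tag{4}$$
where the mean is taken in the state of the references conditioned on $\tau$.

Averaged over $\tau$, the references are in their original product state. So every algorithm satisfies
$$\mathbb E|\zeta|^2\le\sum_i\Big\langle\Big(\sum_t\lambda_i^{(t)}\Big)^2\Big\rangle\le64kN.\tag{5}$$

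### 3. Fisher information of a streaming algorithm

**Lemma 6.** *If $q\ge4^s$, every $s$-qubit streaming algorithm on the instance (3) satisfies*
$$\big(\mathbb E|\zeta|^2\big)^{1/2}\le15\sqrt N\,\big(1+\sqrt s\,\lceil\log N\rceil\big).$$

*Proof.* Refine the outcomes so that the initial memory is pure and each outcome has a single Kraus operator. This can only increase the Fisher information.

Let $\tau_t$ be the record after step $t$. Given $\tau_t$, the memory and $E_1\cdots E_t$ are in a pure state. We use three facts.

- **(a)** Given $\tau_t$, the state of $E_1\cdots E_t$ has rank at most $2^s$.
- **(b)** Fix $\tau_t$ and average over later outcomes. The references are then in the conditional state of $E_1\cdots E_t$, tensored with the original states of the later references. In particular, later conditioning cannot enlarge the support of earlier references.
- **(c)** Given $\tau_t$, the state of $E_t$ has rank at most $4^s$. Indeed, it is purified by the memory together with $E_1\cdots E_{t-1}$, and the latter has rank at most $2^s$ by (a) and (b).

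For a time interval $I$ ending at $t$, let $\varphi_I$ be the state of its references given $\tau_t$. Let $\Lambda_{I,i}$ be the compression of $\sum_{t'\in I}\lambda_i^{(t')}$ to the support of $\varphi_I$.

A *Gaussian model* for $I$ assigns to each $\tau_t$ a POVM $\Theta_I$ on that support, with outcomes in $\mathbb R^k$. Its outcome law in the state $\varphi_I$ must be exactly $\mathcal N(0,64|I|\mathbb 1)$. These POVMs are used only in the analysis. Define
$$Z_I=\int z\,\Theta_I(dz),\qquad U_I=\Lambda_I-Z_I,\qquad u_I^2=\mathbb E\sum_i\operatorname{tr}\varphi_IU_{I,i}^2 .$$

The quantity $u_I$ is a Hilbert seminorm of $U_I$. Compressing an operator to the support of the state does not increase this seminorm. We also use the inequality
$$\Big(\int g\,d\Theta\Big)^2\preceq\int g^2\,d\Theta,\tag{6}$$
valid for every POVM $\Theta$ and real function $g$.

For the whole interval $I=\{1,\dots,N\}$, the operators $Z_I$ have conditional mean zero. By (4), $\zeta=\operatorname{tr}\varphi_IU_I$, and so $\mathbb E|\zeta|^2\le u_I^2$. It remains to construct a model with small $u_I$.

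*Step 1: a single sample.* Let $|I|=1$. Apply Lemma 4, taking $J$ to be $H$ times the complex conjugate of the inclusion of the support. This is allowed by (c). After conjugating and rescaling, we obtain
$$\Lambda_{I,i}=4(V_i+V_i^\dagger),\qquad\sum_iV_iV_i^\dagger\preceq\mathbb 1 .$$
Relative to the standard Gaussian measure on $\mathbb R^k$, consider the operator density
$$w(\xi)=\frac12\Big[(\mathbb 1+\xi\cdot V)(\mathbb 1+\xi\cdot V)^\dagger+\mathbb 1-\sum_iV_iV_i^\dagger\Big].$$
It is positive and has mean $\mathbb 1$, so it defines a POVM. The first-moment operator of the outcome $8\xi$ is exactly $\Lambda_I$.

In the state $\varphi_I$, the relative density of $\xi$ is
$$\operatorname{tr}\varphi_Iw(\xi)=1+\frac{\xi\cdot\operatorname{tr}\varphi_I\Lambda_I}8+\frac{\xi^{\mathsf T}M\xi-\operatorname{tr}M}2,\qquad M_{ij}=\operatorname{Re}\operatorname{tr}\varphi_IV_iV_j^\dagger .$$
Here $|\operatorname{tr}\varphi_I\Lambda_I|\le8$, $M\succeq0$ and $\operatorname{tr}M\le1$. The three terms are orthogonal under the Gaussian measure, so the second moment of this density is at most $1+1+\tfrac12$. Its relative entropy is therefore at most $\ln(5/2)<1$.

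By (1), random postprocessing turns $8\xi$ into an exact $\mathcal N(0,64\mathbb 1)$ vector, at mean squared distance at most 128. This defines a Gaussian model. By (6), it has $u_I\le\sqrt{128}$.

*Step 2: merging two intervals.* Let $I=I_1\cup I_2$, where $I_1$ and $I_2$ are adjacent, have lengths $n_1,n_2$, and end at times $t_1<t_2$. Put $n=n_1+n_2$. Suppose that both have Gaussian models.

Run the algorithm up to time $t_2$. Measure the references of the two intervals with $\Theta_{I_1}$ and $\Theta_{I_2}$, obtaining $X_1$ and $X_2$. By (b), $X_1$ is Gaussian given $\tau_{t_1}$. By definition, $X_2$ is Gaussian given $\tau_{t_2}$.

Consider the moment before $X_1$ is measured. The pair $(\tau_{t_2},X_2)$ is classical, so (a) bounds the conditional mutual information:
$$\mathrm I(E_1\cdots E_{t_1};\,\tau_{t_2}X_2\mid\tau_{t_1})\le s\ln2.\tag{7}$$
Let $\gamma_1,\gamma_2$ be the two Gaussian laws. Data processing gives
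$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X_1,X_2\mid\tau_{t_2})\,\big\|\,\gamma_1\otimes\gamma_2\big)=\mathrm I(X_1;\tau_{t_2}X_2\mid\tau_{t_1})\le s\ln2 .$$

Put $\kappa=\sqrt{128\,s\ln2}$. Apply data processing to the sum $X_1+X_2$, and then apply (1) for each $\tau_{t_2}$. This postprocesses the sum into a vector $X$ that has law $\mathcal N(0,64n\mathbb 1)$ given $\tau_{t_2}$, with
$$\mathbb E|X-X_1-X_2|^2\le\kappa^2n .$$
Take the POVM that produces $X$ as the model for $I$. Then $U_I$ is the compression of $U_{I_1}+U_{I_2}$ plus the first-moment operator of $X_1+X_2-X$. The triangle inequality, (6) and (b) give
$$u_I\le\big(u_{I_1}^2+u_{I_2}^2+2\chi\big)^{1/2}+\kappa\sqrt n,\qquad\chi=\mathbb E\sum_i\operatorname{tr}\varphi_I\,(U_{I_1,i}\otimes U_{I_2,i}).\tag{8}$$

*Step 3: the cross term.* Substitute $U_{I_2}=\Lambda_{I_2}-Z_{I_2}$ in $\chi$. Inside the trace, $\Lambda_{I_2}$ can be replaced by its uncompressed version, which does not depend on the record. The operator $U_{I_1}$ depends only on $\tau_{t_1}$. By (b), and because the $\lambda_i$ have mean zero, this part vanishes.

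What remains is
$$\chi=-\mathbb E\sum_iX_{2,i}\operatorname{tr}\big(\omega_{\tau_{t_2},X_2}\,U_{I_1,i}\big),$$
where $\omega_{\tau_{t_2},X_2}$ is the conditional state of the references of $I_1$.

For each $\tau_{t_2}$, apply Lemma 2 with $v=64n_2$. By (7), data processing and the chain rule, the Holevo information has average at most $s\ln2$. Cauchy–Schwarz over $\tau_{t_2}$ then yields
$$|\chi|\le\kappa\sqrt{n_2}\,u_{I_1}.\tag{9}$$

*Step 4: induction.* Suppose that $u_{I_j}\le g\sqrt{n_j}$ for $j=1,2$. Since $2\sqrt{n_1n_2}\le n$, equations (8) and (9) give
$$u_I\le\sqrt{n(g^2+g\kappa)}+\kappa\sqrt n\le\big(g+\tfrac32\kappa\big)\sqrt n .$$
A balanced binary tree on $N$ steps has depth $\lceil\log N\rceil$. Starting from Step 1, the full interval has
$$\frac{u_I}{\sqrt N}\le\sqrt{128}+\tfrac32\kappa\lceil\log N\rceil\le15\big(1+\sqrt s\,\lceil\log N\rceil\big).\qquad∎$$

*Proof of Theorem 2.* Use the instance (3) with $k=d$ and $q=4^d$. Lemma 5 and (5) give the term $\sqrt{d/N}$. For $s\le d$, Lemmas 5 and 6 give the other term. For $s>d$, that term is smaller than $\sqrt{d/N}$. ∎

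For the consequence stated in Section II B, take the observables $A_i/4$. Estimating them with root-mean-square error $\epsilon$ gives $\hat\theta$ with $\mathbb E|\hat\theta-\theta|\le4\epsilon\sqrt d$. A point of norm $R$ in the direction of $\hat\theta$ then has error at most $2GR\epsilon\sqrt d$. For $\epsilon\le c/\sqrt d$, Theorem 2 forces $N(1+\sqrt s\log2N)^2=\Omega(d/\epsilon^2)$.

## Appendix D: Formal Statement and Proof of the Dimension-Free Result

**Theorem 3.** *Let $1\le b\le N$. For every loss satisfying (S), there is a $b$-batch algorithm whose error is at most*
$$C\sigma R\left((bN)^{-1/4}+\frac{\log2b}{\sqrt N}\right)$$
*whenever $f_\rho$ is convex. If $d\ge\sqrt{bN}$, there is a linear loss satisfying (S) on which every $b$-batch algorithm has worst-case error at least $c\sigma R(bN)^{-1/4}$.*

**Lemma 7.** *Let $A_i$ be Hermitian with $\sum_iA_i^2\preceq\sigma^2\mathbb 1$, and let $\mu_i=\operatorname{tr}\rho A_i$. For $n\ge b$, there is a $b$-batch algorithm on $n$ copies whose output satisfies $|\hat\mu|\le\sigma$ and, for every $\rho$,*
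$$\mathbb E|\hat\mu-\mu|^2\le3\sigma^2/\sqrt{bn}.$$

*Proof.* We first recall the inequality behind [16, 17]. For a finite ensemble $(p_a,\omega_a)$ with mean $\Omega$, the pretty good measurement has effects $p_a\Omega^{-1/2}\omega_a\Omega^{-1/2}$ on the support of $\Omega$. Its outcome $a'$ has the same law as $a$. For real labels $z_a$, put $W=\sum_ap_az_a\omega_a$. For every Hermitian $B$,
$$\mathbb E z_az_{a'}=\|\Omega^{-1/4}W\Omega^{-1/4}\|_2^2\ge2\operatorname{tr}WB-\|\Omega^{1/4}B\Omega^{1/4}\|_2^2\ge2\operatorname{tr}WB-\operatorname{tr}\Omega B^2.\tag{10}$$

Fix a finitely supported prior on $\rho$. In each round, measure $b$ fresh copies with the pretty good measurement of the current posterior. Let $\bar\mu$ be the posterior mean before the round. Put $z=\mu-\bar\mu$ and $v=\mathbb E|z|^2$. Let $z'$ be the value of $z$ at the measured label, so that $\mathbb E|z'|^2=v$.

Apply (10) to each coordinate with $B_i=\alpha(\bar A_i-\bar\mu_i)$, where $\bar A_i$ is the average of $A_i$ over the batch. Summing over $i$ and averaging over the earlier record gives
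$$\mathbb E\,z\cdot z'\ge2\alpha v-\alpha^2(v+\sigma^2/b).$$
The best $\alpha$ makes the right side $v^2/(v+\sigma^2/b)$. Using the best multiple of $z'$ to predict $z$, the new posterior variance satisfies
$$v'\le v-\frac{v^3}{(v+\sigma^2/b)^2}.$$
In terms of $w=bv/\sigma^2$ and $w'=bv'/\sigma^2$, this reads
$$\frac1{w'^2}\ge\Big(\frac1w+\frac w{1+2w}\Big)^2\ge\frac1{w^2}+\frac14 .$$
After $\lfloor n/b\rfloor\ge n/2b$ rounds, the Bayes risk is at most $2\sqrt2\,\sigma^2/\sqrt{bn}$.

On a finite set of states, the risk vectors of randomized $b$-batch algorithms form a convex set. By the minimax theorem, one algorithm achieves the same bound on the whole set, up to an arbitrarily small loss. For outputs in the ball of radius $\sigma$, the risk is Lipschitz in $\rho$, uniformly over algorithms. A sufficiently fine net of states completes the proof. ∎

*Proof of Theorem 3.* For the upper bound, let $j_*=\lfloor\log N\rfloor$ and define
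$$\nu_j=\big(2^j\min(b,2^j)\big)^{-1/2},\qquad p_j=\sqrt{\nu_j2^{-j}},\qquad\Gamma=\sum_{j=0}^{j_*}\sqrt{\nu_j2^j}.$$
Then $p_j\le1$ and $\Gamma\le\log 2b+C(N/b)^{1/4}$.

At any point $x$, apply Lemma 7 with $2^j$ copies and batch size $\min(b,2^j)$. This gives an estimate $\hat\mu_j$ of $\nabla f_\rho(x)$ with mean squared error at most $3\sigma^2\nu_j$. Following [20], draw independent Bernoulli variables $\beta_j$ with means $p_j$, and set
$$\hat g=\hat\mu_0+\sum_{j=1}^{j_*}\frac{\beta_j}{p_j}\,(\hat\mu_j-\hat\mu'_{j-1}).$$
Here $\hat\mu'_{j-1}$ has the same law as $\hat\mu_{j-1}$, all estimates are independent, and a difference is computed only if $\beta_j=1$.

The means telescope, so the bias is at most $\sigma\sqrt{3\nu_{j_*}}\le C\sigma(bN)^{-1/4}$. Since $\nu_{j-1}\le2\nu_j$,
$$\mathbb E|\hat g|^2\le2\sigma^2+18\sigma^2\sum_{j\ge1}\nu_j/p_j\le18\sigma^2\Gamma .$$
The expected number of copies per estimate is at most $2\Gamma$.

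Run SGD for $T=\lfloor N/4\Gamma\rfloor$ steps. If $T=0$, the claimed bound is trivial. Otherwise Lemma 1 gives error at most $C\sigma R\,(\Gamma/\sqrt N+(bN)^{-1/4})$.

To enforce the sample budget, draw all the Bernoulli variables in advance, conditioned on a total cost of at most $N$. By Markov's inequality, this event has probability at least $1/2$. The excess loss is nonnegative, so conditioning at most doubles its mean.

For the lower bound, use the instance (3) with $k=\lceil\sqrt{bN}\rceil$, $q=1$ and $G=\sigma/\sqrt k$. It satisfies (S). By (4), the score of a batch of $n\le b$ copies has norm at most $8n$. The scores of successive batches are martingale differences, so $\mathbb E|\zeta|^2\le64bN$. Lemma 5 gives error at least $\sigma R/(1024\sqrt k)\ge c\sigma R(bN)^{-1/4}$. ∎
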